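# Sampling General Mixtures with Polylogarithmically Many Score Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models can sample a mixture of Gaussians with a common isotropic covariance in a number of steps that barely depends on the dimension $d$. When the components have general covariances, or are not Gaussian, the known bounds grow like a power of $d$. We show that every mixture of $K$ log-concave distributions can be sampled to total variation error $\varepsilon$, after the usual early stopping, with a number of score queries polylogarithmic in $d$, $K$, $1/\varepsilon$ and the scale of the data. No condition is placed on the weights, the separation or the shapes of the components. The score only needs to be accurate in $L^2$, and its error is amplified by a polylogarithmic factor. The same holds for mixtures of product measures, mixtures of spin systems with bounded susceptibility, and sum-product networks of bounded depth. The main step is to show that the speciation transitions of such mixtures become slow after a dilation of time.

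## 1 Introduction

The cost of generating a sample from a diffusion model is the number of calls to the learned score. For an arbitrary target in dimension $d$, at least $\widetilde\Omega(\sqrt d)$ calls are needed (Xun and Price, 2026). Far fewer are used in practice, so it is natural to ask which multimodal targets avoid a power of $d$.

Mixtures are the basic test of this question. Li, Cai and Wei (2025) show that $\widetilde O(1/\varepsilon)$ steps suffice when all components are Gaussian with the same isotropic covariance. Liu (2026) obtains a polylogarithmic bound for one Gaussian with arbitrary covariance and exact scores, and leaves non-Gaussian targets and general score errors open. We know of no bound below a power of $d$ even for two Gaussians with arbitrary covariances.

Our starting point is an idea of Aranguri, Biroli, Mézard and Vanden-Eijnden (2025). The speciation transition, during which a trajectory chooses its mode, looks instantaneous in high dimension under a standard schedule. In two solvable models with two modes, they show that a dilation of time makes it last for a time of order one. We prove that this is a general property of mixtures of regular components, and use it to bound the query complexity.

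- We show that wherever two regular laws overlap, the derivatives of their log-likelihood ratio have polylogarithmic Euclidean norm. In logarithmic time, speciation is therefore slow.
- We deduce that regularity of the score is preserved by mixing, up to polynomial losses and logarithms. This holds although the score of a mixture need not be Lipschitz.
- We construct a sampler that uses a second dilation to start a high-order solver. It places every query at a freshly noised point, so $L^2$ accuracy is enough.
- We conclude that polylogarithmically many queries suffice for any law built from regular components by a bounded number of layers of products and mixtures.

## 2 Related work

Biroli et al. (2024) locate the speciation time, and Li and Chen (2024) locate critical windows for mixtures of strongly log-concave laws. Aranguri et al. (2025) dilate time around speciation and recover the mode weights and the law within each mode in $\Theta_d(1)$ steps, using exact velocities and explicit limiting equations. Here there are no explicit equations, the velocity is approximate, and the error is total variation in $\mathbb R^d$.

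Li, Cai and Wei (2025) analyze DDPM for targets close to an isotropic Gaussian mixture; see also Aghapour and Bayraktar (2026). Their proof uses that the score Jacobian is a multiple of the identity plus a positive matrix of logarithmic trace, which fails for general covariances. Liu (2026) relies on the linearity of a Gaussian score. Our class contains both settings, though their specialized bounds have much smaller logarithmic factors.

Gatmiry, Chen and Salim (2026) approximate the probability flow by polynomials in time, following Lee, Song and Vempala (2018). Their bound is quadratic in the ratio of support radius to smoothing. Chen et al. (2026) obtain high accuracy from $L^2$ scores, with bounds in terms of the intrinsic dimension or the Frobenius norm of the score Jacobian. Wainwright (2026) reduces sampling to strongly log-concave backward steps, an observation we use in Proposition 2(i). On our class, all these bounds contain a power of $d$. So must the recent worst-case analyses (arXiv:2612.31494 and 2612.27482), by the lower bound of Xun and Price.

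Several of our tools are borrowed. OpenAI (2026) samples well-conditioned log-concave laws with subpolynomially many gradient queries. To our knowledge, controlling high derivatives along a probability flow through all splits of the conditional cumulants originates there, and Proposition 1(a) is a version of that idea. Appell tensors (Anshelevich, 2004) also appear in recent work on Poincaré constants, such as Balasubramanian and Kasiviswanathan (2026). Adding noise after an ODE step is the restart method of Xu et al. (2023). Correcting an oracle by interpolation along a random line goes back to Beaver and Feigenbaum (1990) and Lipton (1991).

## 3 Results

### 3.1 Set up

Let $a\sim\mu$ and $z\sim\mathcal N(0,\mathrm{Id}_d)$ be independent. We use the variance exploding interpolant $I_t=a+\sqrt t\,z$, with density $p_t$, and the normalized velocity
$$v_t(x)=\mathbb E[z\mid I_t=x]=-\sqrt t\,\nabla\log p_t(x).$$
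We fix an early stopping level $\sigma^2$ and aim to sample $p_{\sigma^2}$. A query $(t,x)$ returns $\hat v_t(x)$, where $\hat v_t$ is any measurable function such that
$$\mathbb E|\hat v_t(I_t)-v_t(I_t)|^2\le\varepsilon_{\rm sc}^2\tag{1}$$
at each queried level $t$. Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, $\|F\|_q=(\mathbb E|F|^q)^{1/q}$, and $C$ is an absolute constant that may change between lines.

We work in the dilated time $u=\log t$. The next fact is standard (Song et al., 2021). It follows from Proposition 8.1.8 of Ambrosio, Gigli and Savaré (2008), since $v$ is smooth and $\|v_t(I_t)\|_2\le\sqrt d$.

**Lemma 1.** *Start the probability flow ODE*
$$\frac{dX_u}{du}=\tfrac12\sqrt t\,v_t(X_u),\qquad t=e^u,\tag{2}$$
*from $p_t$ at some level $t$. The solution exists almost surely on every compact interval, and $X_u\sim p_{e^u}$.*

**The targets.** Fix $\beta\ge1$ and $K\ge1$. A law has *depth $0$* if it is any law on the real line, or if
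$$\operatorname{Cov}(a\mid I_t=x)\preceq\beta t\,\mathrm{Id}\qquad\text{for all }x\text{ and all }t\ge\sigma^2/4.\tag{3}$$
Every log-concave law, including a degenerate one, satisfies (3) with $\beta=1$, because $p_t$ is then log-concave. A law has *depth $D+1$* if it is a mixture of at most $K$ laws, each obtained by applying a rigid motion to a product of laws of depth $D$. Trivial mixtures and products are allowed.

Depth $1$ includes all mixtures of $K$ log-concave laws, and all mixtures of $K$ product measures, each in its own orthonormal basis. Larger depths include sum-product networks.

**Theorem 1 (Polylogarithmically many queries suffice).** *For each $D$ there is a constant $C_D$ with the following property. Let $R\ge\sigma$, $\varepsilon\in(0,\frac12)$, and*
$$L=2\beta+\log\frac{dKR}{\sigma\varepsilon}.$$
*There is a sampler, depending only on these parameters, that makes at most $L^{C_D}$ queries. For every $\mu$ of depth $D$ with $\mathbb E|a|^2\le R^2$ and every $\hat v$ satisfying (1), its output law $\hat p$ obeys*
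$$\mathrm{TV}(\hat p,p_{\sigma^2})\le\varepsilon+L^{C_D}\varepsilon_{\rm sc}.$$

A power of $\log K$ is necessary, since the hard instances of Xun and Price (2026) are mixtures of $e^{O(d)}$ Gaussians. Our exponent $C_D$ is large and has not been optimized. The theorem concerns query complexity, and we make no claim about practical speed.

Mixing destroys condition (3). For the equal mixture of $\mathcal N(0,\operatorname{diag}(1,2))$ and $\mathcal N(0,\operatorname{diag}(2,1))$, the score Jacobian is unbounded along the diagonal at every noise level. We therefore need a notion of regularity that survives mixing.

### 3.2 Speciation in dilated time

Write $\partial=\sqrt t\,\nabla$. For $m\ge2$, let $\kappa_m(x,t)$ be the $m$-th cumulant tensor of $a/\sqrt t$ given $I_t=x$. Then
$$\partial v=\mathrm{Id}-\kappa_2,\qquad\partial\kappa_m=\kappa_{m+1}.$$
Splitting the indices of a tensor $T$ into two nonempty groups turns it into a matrix. Let $\|T\|_{\rm sp}$ be the largest operator norm over all such splits. For $n\ge2$, define
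$$M_n(x,t)=\max\Big\{1,\max_{2\le m\le n}\|\kappa_m(x,t)\|_{\rm sp}^{1/m}\Big\},\qquad\Lambda_n(\mu)=\sup_{t\ge\sigma^2/2}\|M_n(I_t,t)\|_n .$$
Both are nondecreasing in $n$. They control the velocity along two curves: the probability flow, and a line in a fresh Gaussian direction.

**Proposition 1 (The velocity is smooth in dilated time).** *Let $n\ge2$, $0\le j\le n$ and $t\ge\sigma^2/2$. Each of the following has $L^2$ norm at most $\sqrt d\,(n\Lambda_{12n}(\mu))^{Cn}$:*

*(a) $\frac{d^j}{du^j}v_{e^u}(X_u)$ at $u=\log t$;*

*(b) $\frac{d^j}{d\eta^j}f\big(I_t+\eta\sqrt t\,g,\ t(1+\eta^2)\big)$, for $f\in\{v,\kappa_2\}$, any $\eta\in\mathbb R$, and an independent $g\sim\mathcal N(0,\mathrm{Id})$.*

The factor $\sqrt d$ occurs once, whatever the order. A Taylor expansion of order about $\log d$ therefore absorbs it.

The next theorem is the central step. A trajectory can only hesitate between two components where their densities overlap. On that region, their log-likelihood ratio varies slowly.

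**Theorem 2 (Speciation is slow).** *Let $\mu,\mu'$ be laws on $\mathbb R^d$ with noised densities $p_t,p_t'$. For $n\ge2$ and $t\ge\sigma^2/2$, put*
$$B(x)=\max_{1\le m\le n}\Big|\partial^m\log\frac{p_t}{p'_t}(x)\Big|^{1/m}.$$
*With $N=\lceil Cn\log(nd)\rceil$ and $\Lambda=\max\{\Lambda_N(\mu),\Lambda_N(\mu')\}$,*
$$\Big(\int B^n\min(p_t,p_t')\,dx\Big)^{1/n}\le(N\Lambda)^C.$$

The norm defining $B$ is Euclidean. Each velocity, and each Jacobian, can have Euclidean norm of order $\sqrt d$. The theorem says that their differences on the overlap are polylogarithmic whenever $\Lambda$ is.

**Proposition 2 (Mixtures stay regular).**

*(i) A law of depth $0$ has $\Lambda_n\le3n^2\sqrt\beta$.*

*(ii) Rigid motions preserve $\Lambda_n$. A product on $\mathbb R^d$ has $\Lambda_n(\bigotimes_i\mu_i)\le e\max_i\Lambda_{n+\lceil\log d\rceil}(\mu_i)$.*

*(iii) If $\mu$ is a mixture of $\mu_1,\dots,\mu_K$ and $n\ge\max(2,\log K)$, then $\Lambda_n(\mu)\le(N\max_j\Lambda_N(\mu_j))^C$, with $N$ as in Theorem 2.*

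*Consequently, a law of depth $D$ has $\Lambda_n\le(n+\beta+\log(dK))^{c_D}$, where $c_D$ depends only on $D$.*

### 3.3 Time dilated sampler

The parameters are an even integer $n\ge2$, a step $h>0$, and a number of stages $S$. The sampler starts from $\mathcal N(0,T\,\mathrm{Id})$ at level $T=\sigma^2e^{Sh}$. Each stage lowers the level from $t$ to $te^{-h}$.

**Corrected velocity.** Condition (1) gives no control at a particular point computed by a solver. We therefore interpolate from noisy points around it:
$$\hat V(x,t;g)=\sum_{0<|k|\le n/2}\lambda_k\,\hat v_{t(1+k^2h^2)}\big(x+kh\sqrt t\,g\big),\qquad\lambda_k=(-1)^{k+1}\frac{\binom n{n/2+k}}{\binom n{n/2}}.\tag{4}$$
The point $x$ itself is not queried.

**Dilated grid.** The flow can move at speed $\sqrt d$, so the first steps of a stage must be very short. Later steps can extrapolate from the earlier ones. Put
$$r=8n^3,\qquad\theta=\frac1{4n^2},\qquad\tau_i=2h(1-\theta)^{r-i}\quad(0\le i\le r).$$
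If $\theta\tau_i<\tau_0$, set $c_{il}=0$ for all $l<i$. Otherwise, choose coefficients with $\sum_{l<i}|c_{il}|\le\tau_i$ such that
$$\sum_{l<i}c_{il}P(\tau_l)=\frac12\int_0^{\tau_i}e^{-s/2}P(s)\,ds\qquad\text{whenever }\deg P<n.\tag{5}$$
Appendix D shows that they exist. They can be precomputed by linear programming.

**One stage.** Given $X$ at level $t$, draw independent standard Gaussians $g_0,\dots,g_r$ and compute successively
$$\hat X_i=X-\sqrt t\sum_{l<i}c_{il}\hat V_l\quad(i\le r),\qquad\hat V_i=\hat V(\hat X_i,te^{-\tau_i};g_i)\quad(i<r).$$
Return $\hat X_r+\sqrt{t(e^{-h}-e^{-2h})}\,g_r$.

**Theorem 3 (The dilated sampler is accurate).** *There is an absolute constant $C$ such that the following holds for every $\mu$ with $\mathbb E|a|^2\le R^2$. If $h\le(n\Lambda_{12n}(\mu))^{-C}$, the sampler makes $8n^4S$ queries and*
$$\mathrm{TV}(\hat p,p_{\sigma^2})\le\frac R{2\sqrt T}+Cn^4S\Big(\varepsilon_{\rm sc}+\frac{\sqrt d\,e^{-n}}h\Big).$$

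### 3.4 Gaussian mixtures and spin systems

**Gaussian mixtures.** Let $\mu=\sum_{j\le K}w_j\mathcal N(m_j,\Sigma_j)$ with $\Sigma_j\succeq\lambda\,\mathrm{Id}$, and take $\sigma^2=\varepsilon\lambda/\sqrt d$. Each smoothed component has KL divergence at most $d\sigma^4/(4\lambda^2)$ from the original, so $\mathrm{TV}(p_{\sigma^2},\mu)\le\varepsilon$. Theorem 1 thus samples $\mu$ itself with $\operatorname{polylog}(dKR/(\varepsilon\sqrt\lambda))$ queries.

**Spin systems.** Let $\mu$ be a mixture of $K$ laws on $\{\pm1\}^d$, each with covariance at most $\chi\,\mathrm{Id}$ under every external field, where $\chi\ge1$. Conditioning on $I_t=x$ applies the field $x/t$, so each component satisfies (3) with $\beta=4\chi/\sigma^2$. Take $\sigma^{-2}=2\log(d/\varepsilon)$. Then $\operatorname{sgn}(I_{\sigma^2})=a$ with probability at least $1-\varepsilon$. Rounding the output samples $\mu$ with $(\chi\log(2dK/\varepsilon))^C$ queries. The Curie–Weiss model of Aranguri et al. (2025) is the case $K=2$, $\chi=1$.

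The data need only be close to our class. The next bound matches the $\sqrt{d\delta}$ term of Li, Cai and Wei (2025) up to logarithms.

**Proposition 3 (Approximate mixtures).** *Let $\mu$ be as in Theorem 1, let $\mathrm{TV}(\mu,\nu)\le\delta$ with $0<\delta\le\frac12$, and suppose that $\hat v$ satisfies (1) for $\nu$. Project every answer onto the ball of radius $\varrho=\sqrt d+\sqrt{2\log(1/\delta)}$. Then*
$$\mathrm{TV}\big(\hat p,\nu*\mathcal N(0,\sigma^2\mathrm{Id})\big)\le\delta+\varepsilon+L^{C_D}\big(\varepsilon_{\rm sc}+5\varrho\sqrt\delta\big).$$

## A General results

Sums over $\mathcal P$ run over set partitions. On $m$ elements, $\sum_{\mathcal P}(|\mathcal P|-1)!\le m^m$. We also use Markov's polynomial inequality: on an interval of length $2\rho$, a polynomial of degree at most $q$ satisfies $\sup|P'|\le(q^2/\rho)\sup|P|$.

**Lemma 2.** *A tensor of order at least two satisfies $\|T\|_{\rm sp}\le|T|\le\sqrt d\,\|T\|_{\rm sp}$. If $T$ and $T'$ are contracted with each other along at least one index, and each keeps a free index, the result has split norm at most $\|T\|_{\rm sp}\|T'\|_{\rm sp}$.*

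*Proof.* Splitting off one index gives a matrix of rank at most $d$, which proves the first claim.

For the second, divide the free indices into nonempty sets of inputs and outputs. Some free index of $T$ and some free index of $T'$ have opposite types, since otherwise all would have the same type. Say $T$ has an input and $T'$ has an output. View the contracted indices as outputs of $T$ and inputs of $T'$. The matrix is then a composition of $T\otimes\mathrm{Id}$ and $\mathrm{Id}\otimes T'$, with both tensors split into nonempty groups. ∎

Let $U$ be a centered random vector with all exponential moments, cumulants $\kappa_m$, and $\psi(y)=\log\mathbb Ee^{y\cdot U}$. Its Appell tensors $A_k$ are the symmetric tensors defined by
$$e^{y\cdot U-\psi(y)}=\sum_{k\ge0}A_k\cdot y^{\otimes k}/k!.$$

**Lemma 3.** *(i) For $k\ge1$, the matrix $\mathbb E[A_k\otimes A_k]$ has operator norm at most $(2kM)^{2k}$, where $M=\max_{2\le m\le2k}\|\kappa_m\|_{\rm sp}^{1/m}$.*

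*(ii) If $U$ has Poincaré constant at most $c$, then $\|\kappa_m\|_{\rm sp}\le(m^2\sqrt c)^m$.*

*Proof.* The generating function of $\mathbb E[A_k\otimes A_l]$ is
$$\Phi(y,y')=\exp\big(\psi(y+y')-\psi(y)-\psi(y')\big).$$
Thus $\mathbb E[A_k\otimes A_l]$ is a sum of tensor products of cumulants, over the partitions of $k+l$ indices in which every block meets both groups. This gives (i).

For (ii), let $T$ be symmetric of order $k\ge1$. The polynomial $T\cdot A_k$ has mean zero, and its gradient in $U$ is $k\,T\cdot A_{k-1}$. Iterating the Poincaré inequality gives $\|T\cdot A_k\|_2\le k!\,c^{k/2}|T|$. So $\mathbb E[A_k\otimes A_l]$ has operator norm at most $k!\,l!\,c^{(k+l)/2}$. Differentiating $\log\Phi$ gives, for $k,l\ge1$,
$$\kappa_{k+l}=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{b\in\mathcal P}\mathbb E[A_{k_b}\otimes A_{l_b}],$$
over the same partitions, where $k_b,l_b$ count the indices of $b$ in each group. With $m=k+l$, this split has norm at most $m^m\,m!\,c^{m/2}$. ∎

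At fixed $(a,t)$, the operator $\partial$ is the gradient in $z$. Let $\delta$ be its Gaussian adjoint, and let $\mathcal L=\delta\partial=z\cdot\partial-\partial\cdot\partial$.

**Lemma 4.** *Let $F(a,z)$ be tensor valued and smooth in $z$, with all derivatives in every $L^q$, $q<\infty$. Then*
$$\|\delta^kF\|_2\le(2k)^{k/2}\max_{l\le k}\|\partial^lF\|_2,$$
$$\Big\|\frac{d^j}{d\phi^j}F(a,z\cos\phi+g\sin\phi)\Big\|_2\le\|\mathcal L^jF\|_2\le(2j)^j\max_{l\le2j}\|\partial^lF\|_2.$$
*If a polynomial $Q(g)$ of degree at most $m$ has degree-$m$ part $T\cdot g^{\otimes m}$ with $T$ symmetric, then $|T|\le3^m\,\mathbb E|Q|$.*

*Proof.* Expand $F=\sum_qF_q$ by Hermite degree in $z$. Then $\mathcal LF_q=qF_q$ and $\|\partial^lF\|_2^2=\sum_q(q)_l\|F_q\|_2^2$, where $(q)_l$ is the falling factorial.

By duality, $\|\delta^kF\|_2^2\le\sum_q(q+k)_k\|F_q\|_2^2$. The first claim follows from $(q+k)_k=\sum_l\binom kl(k)_{k-l}(q)_l$.

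The inner product of the rotations of $F$ by $\phi$ and $\phi'$ is $\sum_q\|F_q\|_2^2\cos^q(\phi-\phi')$. The $2j$-th derivative of $\cos^q$ is bounded by $q^{2j}$. Moreover, $q^{2j}=\sum_{\mathcal P}(q)_{|\mathcal P|}$ over partitions of $2j$ elements. This proves the second claim.

Finally, Gaussian hypercontractivity gives $\|Q\|_4\le3^{m/2}\|Q\|_2$. By Hölder's inequality, $\|Q\|_2\le3^m\|Q\|_1$. The Hermite component of degree $m$ has norm $\sqrt{m!}\,|T|$. ∎

**Lemma 5.** *For any $\mu$ and $n\ge2$, let $Q_n(x)=\mathbb E[|z|^n\mid I_t=x]^{1/n}$. Then $|v|\le Q_n$ and $|\kappa_m|^{1/m}\le nQ_n$ for $2\le m\le n$. Also $\|Q_n(I_t)\|_q\le\sqrt{d+q}$ for $q\ge n$.*

*Proof.* Up to sign, $\kappa_m$ is a conditional cumulant of $z$. Apply the moment-cumulant formula, Jensen's inequality, and $\|z\|_q\le\sqrt{d+q}$. ∎

## B The velocity is smooth in dilated time

This section proves Proposition 1. We write each derivative in terms of contractions allowed by Lemma 2. No tensor is ever contracted with itself, which is what prevents further factors of $d$.

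Every quantity whose norm we take is a polynomial in $z$ and the conditional moments of $z$. It is therefore smooth and has moments of all orders, uniformly in $t$.

**The operators.** Let $\partial^*_i=v_i-\partial_i$ be the adjoint of $\partial_i$ in $L^2(p_t)$. Write $\partial_t$ for the ordinary partial derivative in $t$, and define
$$\mathcal D=t\partial_t+\tfrac12v\cdot\partial,\qquad\mathcal H=t\partial_t-\tfrac12\partial\cdot\partial+v\cdot\partial,\qquad\mathcal H'=t\partial_t-\tfrac12\partial\cdot\partial+z\cdot\partial .$$
The derivative along (2) is $\mathcal D=\mathcal H-\frac12\partial^*\partial$. The derivative in $u$ at fixed $(a,z)$ is $\mathcal T=\mathcal H'-\frac12\mathcal L$. With repeated indices summed,
$$\mathcal H(FG)=(\mathcal HF)G+F\,\mathcal HG-\partial_jF\,\partial_jG.\tag{6}$$
Leibniz' rule, $[t\partial_t,\partial^k]=\frac k2\partial^k$ and $\partial v=\mathrm{Id}-\kappa_2$ give
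$$[\mathcal D,\partial^k]=\tfrac12\mathcal E_k,\qquad[\mathcal H,\partial^k]=\mathcal E_k-\tfrac k2\partial^k,\qquad\mathcal E_k=\sum_{S\ne\emptyset}(\kappa_{|S|+1})_{S,j}\,\partial_j\partial_{S^c},\tag{7}$$
where $S$ ranges over subsets of the $k$ indices.

Let $\Psi=\varphi_t(x-a)/p_t(x)$, where $\varphi_t$ is the heat kernel. The heat equation gives $\mathcal H\Psi=0$ and $\mathcal H\,\mathbb E[a\mid I_t=x]=0$. Since $\kappa_m=t^{-1/2}\partial^{m-1}\mathbb E[a\mid I_t=x]$, we get
$$\mathcal Dv=\tfrac12\partial^*\kappa_2,\qquad\mathcal H\kappa_m=-\tfrac m2\kappa_m+\sum_{\emptyset\ne S\subseteq[m-1]}(\kappa_{|S|+1})_{S,j}\,(\kappa_{m-|S|+1})_{j,[m]\setminus S}.\tag{8}$$

Put $U=v-z$, the conditionally centered version of $a/\sqrt t$. Let $A_k$ be its conditional Appell tensors. Directly,
$$\Psi(x+\sqrt t\,y)/\Psi(x)=\exp\Big(y\cdot U-\sum_{m\ge2}\kappa_m\cdot y^{\otimes m}/m!\Big)$$
for small $y$. Using this identity, (6) and $\partial U=-\kappa_2$, we obtain
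$$A_k=\frac{\partial^k\Psi}\Psi,\qquad\mathcal H'F=\frac{\mathcal H(\Psi F)}\Psi,\qquad\partial_jA_k=-\sum_{S\ne\emptyset}(\kappa_{|S|+1})_{S,j}\,(A_{k-|S|})_{S^c}.\tag{9}$$

**Terms.** A *tree* is either a leaf, meaning $\mathrm{Id}$ or some $\kappa_m$, or a contraction of two trees as in Lemma 2. A *term* $G$ is a tree with $k\ge0$ marked free indices and at least one unmarked free index. If its leaves have orders $m_i$, its *size* is $s=k+\sum_im_i$ and its *weight* is $k!\prod_im_i!$. The weight of a linear combination $\sum c_GG$ is $\sum|c_G|\operatorname{weight}(G)$.

We use the following operations on a term.

- $\partial G$ is expanded by Leibniz' rule.
- $\mathcal HG$ is expanded by (6) and (8).
- $\mathcal CG$ is the sum, over nonempty sets $S$ of marked indices, of the contraction of $G$ with $\kappa_{|S|+1}$ along $S$.

Both $\partial$ and $\mathcal C$ create one unmarked index. We write $\partial^\bullet$ and $\mathcal C^\bullet$ when the new index is marked instead.

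Each operation produces a combination of terms of size at most $s+2$. For $\mathcal H$ this follows by induction on the tree: (8) replaces a leaf by a tree, and the last part of (6) adds one contraction between two subtrees.

Each operation multiplies the weight by at most $2s^3$. Indeed, the factor is at most:

- $(k+1)\sum_i(m_i+1)$ for $\partial$ and $\partial^\bullet$;
- $\sum_{j=1}^k\binom kj(j+1)!\,(k-j+1)!/k!\le s^3$ for $\mathcal C$ and $\mathcal C^\bullet$;
- $\sum_im_i^3+\sum_{i<i'}(m_i+1)(m_{i'}+1)$ for $\mathcal H$.

**Evaluating terms.** Define $\langle G\rangle=(\partial^*)^kG$ and $[G]=G\cdot A_k$, in both cases contracting the marked indices. Then
$$\begin{aligned}\mathcal D\langle G\rangle&=\big\langle\mathcal HG-\tfrac12\partial^\bullet G+\tfrac12\mathcal C^\bullet G\big\rangle,\\ \partial[G]&=[\partial G-\mathcal CG],\\ \mathcal H'[G]&=\big[\mathcal HG-\tfrac k2G-\partial^\bullet G+\mathcal C^\bullet G\big].\end{aligned}\tag{10}$$
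For the first line, the continuity equation makes $\mathcal D$ skew-adjoint on test functions for $p_t\,dx\,du$. Taking adjoints in (7) gives $[\mathcal D,(\partial^*)^k]=\frac12\mathcal E_k^*$, and we then use $\mathcal D=\mathcal H-\frac12\partial^*\partial$. The second line is (9). For the third, apply (6) and (7) to $\Psi^{-1}\mathcal H(G\cdot\partial^k\Psi)$.

A term of size $s$ satisfies
$$\|\langle G\rangle\|_2,\ \|[G]\|_2\le\sqrt d\,(2s^2\Lambda_{2s})^s.\tag{11}$$
To see this, Lemma 2 gives $|\partial^lG|\le s^l\sqrt d\,M_s^{s-k+l}$ for $l\le k$. Integration by parts against a test function shows that $\langle G\rangle=\mathbb E[\delta^kG\mid I_t]$, so Lemma 4 gives the first bound. Lemma 3(i) gives $\mathbb E[\,|[G]|^2\mid I_t]\le|G|^2(2kM_{2s})^{2k}$, and hence the second.

*Proof of Proposition 1.* (a) The case $j=0$ is immediate. By (8), $\mathcal Dv=\frac12\langle\kappa_2\rangle$ with one marked index. By (10), $\mathcal D^jv$ evaluates a combination of terms of size at most $2n+1$ and total weight at most $(Cn)^{3n}$. Now apply (11).

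(b) Write $v=z+[\mathrm{Id}]$ with one marked index, and $\kappa_2=[\kappa_2]$ with none. Regard either as a function $F(a,z,u)$. The function to be differentiated is
$$F\big(a,\ z\cos\phi+g\sin\phi,\ \log t+\log(1+\eta^2)\big),\qquad\phi=\arctan\eta.$$
The $m$-th derivatives of $\arctan\eta$ and $\log(1+\eta^2)$ are bounded by $2(m-1)!$. By Faà di Bruno's formula and Lemma 4, the required norm is at most
$$4^nn!\max_{i+l\le n}\|\mathcal L^l\mathcal T^iF\|_2.$$
The summand $z$ contributes at most $\sqrt d$ to this maximum.

For the remaining part, $\mathcal T$ commutes with $\mathcal L$, and hence so does $\mathcal H'$. Expand $\mathcal T^i=(\mathcal H'-\frac12\mathcal L)^i$ and apply Lemma 4 again. Up to a factor $(4n)^n$, it remains to bound $\|\partial^m(\mathcal H')^{m'}[G]\|_2$ for $m+m'\le2n$ and $G$ of size at most $3$. By (10), this evaluates a combination of terms of size at most $6n$ and total weight at most $(Cn)^{6n}$. The bound (11) finishes the proof. ∎

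## C Speciation is slow and mixtures stay regular

A point in the overlap of two laws remains typical for both after more noise is added. The log-likelihood ratio is therefore small along a random noise line through that point. By Proposition 1 it is also nearly a polynomial on this line, so its derivatives must be small.

*Proof of Theorem 2.* Rescale so that $t=1$. Let $\omega=\min(p_1,p_1')\,dx$ and $q=\lceil C_0n\log(nd)\rceil$, where $C_0$ is a large absolute constant. Take the constant in $N$ large enough that $N\ge12q$. For fixed $(x,g)$, define
$$\ell(\eta)=\log\frac{p_{1+\eta^2}}{p'_{1+\eta^2}}(x+\eta g),$$
and let $P(\eta)$ be its Taylor polynomial at $0$ of degree $q-1$.

**The ratio is small.** We have $\omega\le p_1$, $\omega\le p_1'$ and $e^{|\ell|}\le e^\ell+e^{-\ell}$. So for every $\eta$,
$$\int\mathbb E_ge^{|\ell(\eta)|}\,d\omega\le\int\mathbb E_ge^{\ell(\eta)}\,p_1'\,dx+\int\mathbb E_ge^{-\ell(\eta)}\,p_1\,dx=2.\tag{12}$$

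**The ratio is nearly polynomial.** By the heat equation,
$$\frac d{d\eta}\log p_{1+\eta^2}(x+\eta g)=\frac{\eta\,(|v|^2-d+\operatorname{tr}\kappa_2)}{1+\eta^2}-\frac{g\cdot v}{\sqrt{1+\eta^2}},$$
with the fields evaluated on the line. The $j$-th derivatives of the two scalar coefficients are bounded by $C^{j+1}j!$. Apply Leibniz' rule, Cauchy–Schwarz, $|\operatorname{tr}T|\le\sqrt d\,|T|$ and Proposition 1(b). For $x\sim p_1$, the $q$-th derivative of $\log p_{1+\eta^2}(x+\eta g)$ then has $L^1$ norm at most $d(q\Lambda)^{Cq}$. The same holds for $p'$ when $x\sim p_1'$.

Both laws dominate $\omega$. Taylor's theorem therefore gives a radius $\rho=(q\Lambda)^{-C}$ such that
$$\int\mathbb E_g|\ell(\eta)-P(\eta)|\,d\omega\le de^{-q}\qquad\text{for }|\eta|\le\rho.\tag{13}$$

**The derivatives are small.** Take $\eta$ uniform on $[-\rho,\rho]$. By (12) and (13), all $x$ outside a set $\mathcal B$ with $\omega(\mathcal B)\le(d+2)e^{-q}$ satisfy
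$$\mathbb E_{\eta,g}e^{|\ell|}\le e^q,\qquad\mathbb E_{\eta,g}|\ell-P|\le1.$$
For such $x$, Jensen's inequality gives $\mathbb E_{\eta,g}|P|\le2q$.

Expanding $P$ in Legendre polynomials shows that $\sup_{[-\rho,\rho]}|P|\le q^2\,\mathbb E_\eta|P|$. With Markov's polynomial inequality, for $1\le m\le n<q$,
$$\mathbb E_g|\ell^{(m)}(0)|=\mathbb E_g|P^{(m)}(0)|\le2q^3(q^2/\rho)^m.$$
As a function of $g$, $\ell^{(m)}(0)$ is a polynomial of degree at most $m$. Its degree-$m$ part is $\nabla^m\log(p_1/p_1')(x)\cdot g^{\otimes m}$. Lemma 4 now gives $B(x)\le6q^5/\rho$ for $x\notin\mathcal B$.

**The exceptional set.** By Lemma 5, $B\le n(Q_n+Q_n')$, where the prime refers to $\mu'$. So the $L^{2n}(\omega)$ norm of $B$ is at most $2n\sqrt{d+2n}$. By Cauchy–Schwarz,
$$\int_{\mathcal B}B^n\,d\omega\le\big(2n\sqrt{d+2n}\big)^n\sqrt{(d+2)e^{-q}}\le1$$
when $C_0$ is large enough. Adding the two contributions proves the theorem. ∎

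*Proof of Proposition 2.* (i) For a law on the line, Lemma 5 gives $\Lambda_n\le1+n\sqrt{n+1}\le3n^2$.

Now assume (3), and let $t\ge\sigma^2/2$ and $s=t-t/(4\beta)$. Consider the density in $y$ proportional to
$$p_s(y)\exp\Big(-\frac{|x-y|^2}{2(t-s)}\Big).$$
The Hessian of its potential is at least $(4\beta/t-\beta/s)\,\mathrm{Id}\succeq(2\beta/t)\,\mathrm{Id}$. By the Brascamp–Lieb inequality, its Poincaré constant is at most $t/(2\beta)$. Hence $\sqrt t\,y/(t-s)$ has Poincaré constant at most $8\beta$.

Since $p_t=p_s*\varphi_{t-s}$, the $m$-th cumulant of this vector is $\partial^m\log p_t(x)=\kappa_m(x,t)$ for $m\ge3$. Lemma 3(ii) bounds these cumulants, and (3) bounds $\kappa_2$.

(ii) Invariance under rigid motions is immediate. For a product law, the conditional law is a product, and every split of $\kappa_m$ is a direct sum over the factors. So $M_n$ is the maximum of at most $d$ corresponding quantities. Take its $L^q$ norm with $q=n+\lceil\log d\rceil$, and use $d^{1/q}\le e$.

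(iii) Fix $t$ and write $p=\sum_jw_jp^j$ and $\pi_j=w_jp^j/p$. Let $F_{jk}=\log(p^j/p^k)$, and let $B_{jk}$ be the corresponding quantity in Theorem 2. Put $b_k=(\sum_j\pi_jB_{jk}^n)^{1/n}$.

For any $k$ and $2\le m\le n$, the difference $\kappa_m-\kappa_m^{(k)}=\partial^m\log(p/p^k)$ is the $m$-th derivative at $y=0$ of
$$\log\sum_j\pi_j(x)\exp\big(F_{jk}(x+\sqrt t\,y)-F_{jk}(x)\big).$$
For $l\le n$, the $l$-th derivative of the sum has Euclidean norm at most $l^l\sum_j\pi_jB_{jk}^l\le(lb_k)^l$. The moment-cumulant formula gives $|\kappa_m-\kappa_m^{(k)}|\le(m^2b_k)^m$. Therefore
$$M_n\le M_n^{(k)}+n^2b_k\qquad\text{for every }k.$$

Apply this with $k=J$, the component that generated $I_t$. The first summand has $L^n$ norm at most $\max_k\Lambda_n(\mu_k)$. For the second, $p\,\pi_j\pi_k\le\min(p^j,p^k)$, so Theorem 2 gives
$$\mathbb E\,b_J^n=\sum_{j,k}\int p\,\pi_j\pi_kB_{jk}^n\,dx\le K^2\big(N\max_j\Lambda_N(\mu_j)\big)^{Cn}.$$
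Since $K^{2/n}\le e^2$, this proves (iii).

For the final claim, let $y=n+\beta+\log(dK)$. Apply (iii) at order $\lceil y\rceil$, where $N\le Cy^2$, and then (ii). Induction on $D$, starting from (i), gives $\Lambda_n\le y^{c_D}$. ∎

## D The dilated sampler captures the whole distribution

We first check that the coefficients in (5) exist. If $\theta\tau_i\ge\tau_0$, every point of $[0,\tau_i]$ is within $\theta\tau_i$ of some $\tau_l$ with $l<i$. For $\deg P<n$, Markov's polynomial inequality then gives
$$\sup_{[0,\tau_i]}|P|\le2\max_{l<i}|P(\tau_l)|.$$
So the right side of (5) is at most $\tau_i\max_{l<i}|P(\tau_l)|$ in absolute value. The Hahn–Banach theorem supplies coefficients with $\sum_l|c_{il}|\le\tau_i$.

*Proof of Theorem 3.* Write $\Lambda=\Lambda_{12n}(\mu)$, and write the bound in Proposition 1 as $\sqrt d\,\Gamma^n$. The hypothesis on $h$, with $C$ large, ensures that
$$2h\Gamma\le e^{-1},\qquad48hn^2\Lambda^2\le1.$$

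By convexity of KL and Pinsker's inequality, the initial error is at most $R/(2\sqrt T)$. Markov kernels contract total variation, so it suffices to bound the error of one stage started from its exact law.

Rescale so that this stage starts from $X\sim p_1$. Let $X_i$ be the exact flow from $X$ to the level $t_i=e^{-\tau_i}$, and let $V_i=v_{t_i}(X_i)$. Put $\Delta_i=\hat X_i-X_i$ and $\zeta=\sqrt d\,e^{-n}$.

**Quadrature error.** We claim that
$$\Delta_i=-\sum_{l<i}c_{il}(\hat V_l-V_l)+E_i,\qquad\mathbb E|E_i|\le\zeta.\tag{14}$$
If $\theta\tau_i<\tau_0$, then $\tau_i\le8n^2he^{-2n}\le e^{-2n}$. The expected displacement of the flow is then at most $\zeta$.

Otherwise, compare the velocity along the flow with its Taylor polynomial in $\tau$ of degree $n-1$. By Proposition 1(a), the remainder has $L^1$ norm at most $\sqrt d\,(2h\Gamma)^n\le\zeta$ at each point of $[0,2h]$. The rule (5) is exact on the polynomial, so $\mathbb E|E_i|\le3h\zeta$.

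**Velocity error.** The ideal query point $Y_{ik}=X_i+kh\sqrt{t_i}\,g_i$ has exactly the law $p_{t_i(1+k^2h^2)}$. Below, fields at or near $Y_{ik}$ are evaluated at this level. Up to sign, $\sum_k\lambda_kv(Y_{ik})-V_i$ is an $n$-th central difference with step $h$, divided by $\binom n{n/2}$. Proposition 1(b) gives
$$\mathbb E\Big|\sum_k\lambda_kv(Y_{ik})-V_i\Big|\le\sqrt d\,(h\Gamma)^n\le\zeta.\tag{15}$$

Let $Z_{ik}=\mathbb E[M_2(Y_{ik})^4\mid X]^{1/2}$. By Jensen's inequality, $\mathbb EZ_{ik}^n\le\Lambda^{2n}$. So the event $\mathcal G_{-1}$ that all $Z_{ik}\le3\Lambda^2$ has probability at least $1-nre^{-n}$. Define
$$\mathcal G_i=\mathcal G_{i-1}\cap\{|\Delta_i|\le h/2\},\qquad\xi_i=\mathbb E\big[|\Delta_i|\,\mathbf 1_{\mathcal G_{i-1}}\big].$$
Both $\Delta_i$ and $\mathcal G_i$ are measurable with respect to $\mathcal F_i=\sigma(X,g_0,\dots,g_{i-1})$.

Given $\mathcal F_i$, the point $Y_{ik}$ is Gaussian with standard deviation at least $h/2$ in each direction. On $\mathcal G_i$, shifting it by $s\Delta_i$ with $s\in[0,1]$ gives a density ratio with second moment at most $e$. By Cauchy–Schwarz, every measurable $f\ge0$ satisfies, on $\mathcal G_i$,
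$$\mathbb E[f(Y_{ik}+s\Delta_i)\mid\mathcal F_i]\le2\,\mathbb E[f(Y_{ik})^2\mid X]^{1/2}.\tag{16}$$

The actual query point is $Y_{ik}+\Delta_i$. Apply (16) to $f=|\hat v-v|$ at $s=1$. Apply it also to $f=\|\nabla v\|_{\rm op}\le2M_2^2$, and integrate over $s$. Since $|\lambda_k|\le1$, these two bounds, (1) and (15) give
$$\mathbb E\big[|\hat V_i-V_i|\,\mathbf 1_{\mathcal G_i}\big]\le n\big(2\varepsilon_{\rm sc}+12\Lambda^2\xi_i\big)+\zeta.$$

**Stability.** For $l<i$ we have $\mathcal G_{i-1}\subseteq\mathcal G_l$. Substituting the last bound into (14) yields
$$\xi_i\le\tfrac12\max_{l<i}\xi_l+4hn\varepsilon_{\rm sc}+2\zeta.$$
By induction, $\xi_i\le\xi:=8hn\varepsilon_{\rm sc}+4\zeta$ for all $i$. Markov's inequality at the first failing index then gives
$$\mathbb P(\mathcal G_r^c)\le nre^{-n}+2(r+1)\xi/h.$$

**Adding noise.** Adding the final Gaussian to $X_r$ gives exactly $p_{e^{-h}}$. Its standard deviation is at least $h$, so replacing $X_r$ by $\hat X_r$ changes the conditional law by at most $\min(1,|\Delta_r|/h)$ in total variation. The error of the stage is thus at most
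$$\mathbb P(\mathcal G_r^c)+\xi/h\le Cn^4(\varepsilon_{\rm sc}+\zeta/h).$$
Each stage makes $nr=8n^4$ queries. Summing over the stages completes the proof. ∎

*Proof of Theorem 1.* Let $n\ge L$ be even. By Proposition 2, the hypothesis of Theorem 3 holds with $h=n^{-c}$, where $c$ depends only on $D$. Take
$$S=\Big\lceil\frac2h\log\frac R{\sigma\varepsilon}\Big\rceil\le\frac{3L}h .$$
Then the initial error is at most $\varepsilon/2$. The term involving $e^{-n}$ is at most $Cn^{5+2c}e^{L/2-n}$. Choose $n$ to be the least even integer above a sufficiently large multiple of $L$, depending only on $D$. That term is then at most $e^{-L}/2\le\varepsilon/2$. The number of queries and the coefficient of $\varepsilon_{\rm sc}$ are both at most $L^{C_D}$. ∎

## E Approximate mixtures

*Proof of Proposition 3.* Let $\Pi$ be the projection onto the ball of radius $\varrho$. Gaussian concentration gives $\mathbb E|z-\Pi z|^2\le2\delta\le\varrho^2\delta$.

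Fix a queried level $t$. Let $\bar v^\mu$ and $\bar v^\nu$ be the conditional expectations of $\Pi z$ given $I_t$ under the two data laws. Each is within $\varrho\sqrt\delta$ of the corresponding velocity, in $L^2$ of its own law.

For any $f$ with $|f|\le\varrho$, the losses $\mathbb E|f(I_t)-\Pi z|^2$ under $\mu$ and $\nu$ differ by at most $4\varrho^2\delta$. The same is true of their minima, which are attained at $\bar v^\mu$ and $\bar v^\nu$. Subtracting,
$$\mathbb E_\mu|f-\bar v^\mu|^2\le\mathbb E_\nu|f-\bar v^\nu|^2+8\varrho^2\delta.$$
Take $f=\Pi\hat v_t$ and use $|f-\bar v^\nu|\le|\hat v_t-\bar v^\nu|$. It follows that $f$ satisfies (1) for $\mu$ with error at most $\varepsilon_{\rm sc}+5\varrho\sqrt\delta$. Apply Theorem 1 to $\mu$, and add $\delta$ to pass from $\mu$ to $\nu$. ∎
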